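# Applying Matrix Polynomials via Incomplete Matrix-Vector Products: A Square-Root-Logarithmic Overhead

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized triangle counting passes a probe vector through three matrix–vector products, and other spectral statistics of a graph require much longer chains. When each entry of a product is observed only with probability $p$, zero filling and rescaling give an unbiased result whose variance can grow exponentially with the length of the chain. We ask how many incomplete products are needed to do the work of $k$ complete ones. For a symmetric matrix, a bounded polynomial of degree $k$, fixed accuracy and $p\le 1/2$, the worst-case answer is $\Theta(k\sqrt{\log k}/p)$. Thus the natural slowdown $1/p$ is unattainable, while the factor $\log k$ paid by repeating each product can be reduced to its square root. More generally, we determine the cost up to absolute constants as a function of the degree, the accuracy, the observation probability and the number of probes. The algorithm treats late entries by noise shaping. The lower bound holds for all adaptive randomized algorithms.

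**AMS classification:** 65F60; 65C05; 68Q17

## 1 Introduction

Many statistics of a network are traces $\operatorname{Tr} f(A)$ of a polynomial of its adjacency matrix. The cube counts triangles, higher powers count closed walks, and Chebyshev polynomials give the moments from which spectral densities are computed. Hutchinson's estimator [5] reduces each of these to forming $f(A)X$, where the $n$ columns of $X$ are random probes. If $f$ has degree $k$, this takes $kn$ matrix–vector products.

Ghosh et al. [1] study triangle counting when straggling processors leave a random part of every product unobserved. They replace $A^3x$ by $p^{-3}(I_{\mathcal T_3}A)(I_{\mathcal T_2}A)(I_{\mathcal T_1}A)x$, where $I_{\mathcal T}$ keeps the observed rows and $p$ is the probability of observing a row. This vector is unbiased, but the construction does not scale to long chains. With $k$ factors, its mean-square error is $(p^{-k}-1)\|x\|^2$ already for a perfect matching. Since an incomplete product returns a fraction $p$ of the data, one might hope that a better method needs only $O(k/p)$ products. We show that no method does, and we find the true cost.

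Call an algorithm *$\epsilon$-accurate for $f$* if, for every $N$, every symmetric $A\in\mathbb R^{N\times N}$ with $\|A\|\le1$ and every $X\in\mathbb R^{N\times n}$, its output $\widehat F$ satisfies
$$\mathbb P\big[\|\widehat F-f(A)X\|_F\le\epsilon\|X\|_F\big]\ge 2/3 .$$
Let $m^*$ be the least number of incomplete products (Assumption 1 below) that suffices for every real polynomial $f$ of degree at most $k$ with $|f|\le1$ on $[-1,1]$. Put $L=\log(k/\epsilon)$ and $\ell=\log\frac1{1-p}$. We prove that, for all $k\ge3$, $n\ge1$, $0<p<1$ and $0<\epsilon\le1/100$,
$$m^*=\Theta\left(\frac{kn}{p}+k\sqrt{\frac{nL}{p\,\ell}}+\frac{L}{\ell}\right),\tag{1}$$
with absolute constants. For one probe and $p\le1/2$, this reads $m^*=\Theta\big((k\sqrt L+L)/p\big)$.

Our contributions are the following.

1. We construct an estimator that attains (1). Completing the $k$ stages one at a time, by repetition or an erasure code, costs $O(kn/p+kL/\ell)$. The middle term of (1) is the geometric mean of these two terms.
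2. We prove the matching lower bound for the Chebyshev polynomial $T_k$. It holds even if all future stragglers are known in advance.
3. We deduce that, for $p\le1/2$, a slowdown of $O(1/p)$ is possible exactly when $n=\Omega(L)$ probes are processed together.

Section 2 describes the estimator and Section 3 bounds its error and cost. Section 4 proves the lower bound, and Section 5 concludes.

### 1.1 Related work

Incomplete products have been studied for trace estimation [1, 3], for Richardson and Chebyshev iterations [4], and for power iteration [2]. These papers analyze particular iterations and do not give query lower bounds. In particular, the Chebyshev iterates of [4] reproduce the classical ones in expectation. Coded computing handles stragglers by encoding the matrix [6, 8] or a batch of right-hand sides [7]. Here the matrix cannot be encoded. Our Lemma 1 instead uses the causal random linear codes and backlog analysis familiar from network coding and anytime coding [9, 10]. Unavoidable overheads also occur in multiparty interactive coding [11], where messages are bits and the overhead grows with the number of parties.

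Moving errors to frequencies that the output ignores is the principle of Sigma-Delta modulation [12]. Boufounos, Oppenheim and Goyal [13] applied it to erased frame coefficients. We apply it inside a feedback loop that contains the unknown matrix. The log-determinant in our lower bound is modeled on the logarithmic integral that limits noise shaping [14].

For complete products, lower bounds in terms of polynomial degree appear in [17, 18]. We use the Gaussian conditioning technique of [15, 16] and the standard link between Gaussian matrices, shifts and Chebyshev polynomials in free probability [19]. To our knowledge, neither the upper nor the lower bound in (1) was known.

### 1.2 Notations

We write $q=1-p$ and $[t]=\{1,\dots,t\}$. Logarithms are natural, so $\ell\ge p$ and $L>5$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, the Frobenius inner product is $\langle\cdot,\cdot\rangle$, and $\preceq$ is the semidefinite order. All projections are orthogonal. The Chebyshev polynomials of the first and second kind are $T_j$ and $U_j$. They satisfy $2T_k=U_k-U_{k-2}$ and $\sum_j w^jU_j(x)=(1-2wx+w^2)^{-1}$ for $|w|<1$ and $x\in[-1,1]$.

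## 2 A noise-shaping estimator with incomplete matrix-vector products

We use the model of [1] with independent rows.

**Assumption 1.** The $t$-th query is a vector $w_t\in\mathbb R^N$, which may depend on earlier answers and on random coins. The answer is $(\mathcal T_t,\ I_{\mathcal T_t}Aw_t)$, where $I_{\mathcal T}=\sum_{i\in\mathcal T}e_ie_i^\top$. The events $\{i\in\mathcal T_t\}$ have probability $p$ and are independent of each other, of the input and of the coins. Arithmetic is exact, and only queries are counted.

The estimator has the parameters
$$\mu=\frac{n\ell}{p}\ge1,\qquad r=8\Big\lceil\sqrt{L/\mu}\,\Big\rceil,\qquad \lambda=\frac Lk,\qquad \gamma=\min\Big\{\frac\lambda r,\ \mu\Big\},\qquad J=\Big\lceil\frac{78L}{\gamma}\Big\rceil .$$
Note that $r\ge8$ and $L\le\mu r^2/64$.

### 2.1 From Erasures to Delays

We first turn lost entries into late ones. Time is divided into rounds $s=0,1,\dots$. In round $s$ we *submit* a matrix $V_s\in\mathbb R^{N\times n}$. If row $i$ *delivers* in round $s$, we receive the $i$-th rows of all of $AV_0,\dots,AV_s$.

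**Lemma 1.** With $R=\lceil48n/p\rceil$ queries per round, one can arrange that each row delivers in each round with probability exactly $1-\delta$, where $\delta=e^{-14\mu}$, independently over rows and rounds.

*Proof.* Each query of round $s$ is a combination of all columns of $V_0,\dots,V_s$ with fresh Gaussian coefficients. Fix a row, and let $a_s$ be its number of answers in round $s$. Define its backlog by $b_{-1}=0$ and $b_s=\max\{b_{s-1}+n-a_s,\,0\}$.

If $b_s=0$, then $\sum_{j=s'}^s a_j\ge n(s-s'+1)$ for all $s'\le s$. By Hall's theorem, the row's $n(s+1)$ unknowns can be matched to distinct equations that contain them. The corresponding determinant is a nonzero polynomial in the Gaussian coefficients. So all the unknowns can be recovered almost surely.

Put $\theta=\ell/p\ge1$. We claim that $q+pe^{-\theta}\le e^{-\ell/3}$. For $p\le1/2$, the left side is at most $e^{-p/2}$, and $\ell\le3p/2$. For $p>1/2$, it is at most $q(2-q)\le q^{1/3}$. Therefore
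$$\mathbb E\,e^{\theta(n-a_s)}\le e^{\mu-R\ell/3}\le\delta/2 .$$

Let $\mathcal H_s$ record in which rounds up to $s$ the row delivered. We maintain the bound $\mathbb E[e^{\theta b_s}\mid\mathcal H_s]\le2$, which holds for $s=-1$. If it holds for $s-1$, then
$$\mathbb E[e^{\theta b_s}1_{b_s>0}\mid\mathcal H_{s-1}]\le\delta ,$$
so $\alpha:=\mathbb P[b_s=0\mid\mathcal H_{s-1}]\ge1-\delta$. Declare a delivery when $b_s=0$ and an independent coin of bias $(1-\delta)/\alpha$ succeeds. Given $\mathcal H_{s-1}$, this has probability exactly $1-\delta$. The conditional mean of $e^{\theta b_s}$ is $1$ after a delivery and at most $1+\delta/\delta=2$ otherwise. Different rows use independent masks and coins. ∎

Let $D_{s,d}$ be the diagonal projection onto the rows whose first delivery from round $s$ onward occurs in round $s+d$. For the analysis we let deliveries continue forever, so that $\sum_{d\ge0}D_{s,d}=I$.

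### 2.2 The Estimator

We use two scalar filters $\phi$ and $\psi$ with real Taylor coefficients. If $\lambda\le1$, put $a=8/r$ and
$$u(z)=\frac1{2\pi}\int_{-a}^{a}\frac{e^{it}+z}{e^{it}-z}\,dt,\qquad \phi=z^re^{u-1},\qquad \psi=e^{-30Lu}.$$
If $\lambda>1$, put $z_0=e^{-\gamma}$ and
$$B(z)=\frac{z_0-z}{1-z_0z},\qquad \phi=\tfrac12z^rB,\qquad\psi=B^{4k}.$$

Let $\tau_d$ be the Taylor polynomial of $\phi/\psi$ of order $d$, and let $\chi_d=\phi-\psi\tau_d$. Then $\chi_d=O(z^{d+1})$, so this filter can be applied to data that arrive $d$ rounds late.

We run $J$ rounds. The submitted matrices are the coefficients of the polynomial $V(z)=\sum_{s<J}V_sz^s$ defined by
$$V(z)\equiv X-\phi(z)^2V(z)+2\sum_{s<J}\sum_{d\ge0}z^s\chi_d(z)\,D_{s,d}AV_s \pmod{z^J}.\tag{2}$$
The coefficient of $z^t$ on the right involves only $V_s$ with $s<t$ and $D_{s,d}AV_s$ with $s+d<t$. Hence $V_t$ is available when round $t$ begins. For fixed $A$ and $X$, it is a function of the delivery pattern of the earlier rounds.

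Write $f=\sum_{j\le k}c_jU_j$. The $U_j$ are orthonormal for the semicircle law, so $\sum_j c_j^2\le1$. Lemma 2 below supplies a number $\beta>0$ and a curve $z(\vartheta)$ that $\phi$ maps onto a circle. The estimator is
$$\widehat F=\operatorname{Re}\frac1{2\pi}\int_{-\pi}^{\pi}\hat f(\vartheta)\,V(z(\vartheta))\,d\vartheta,\qquad \hat f(\vartheta)=\sum_{j\le k}c_je^{j(\beta+i\vartheta)}.\tag{3}$$
It is a fixed linear combination of $V_0,\dots,V_{J-1}$. The queries do not depend on $f$.

**Remark 1.** Informally, for constant $n$ and $p$, each multiplication waits $r$ rounds. A fraction $e^{-\Omega(r)}$ of the rows is still late, so their errors can safely be amplified by $e^{O(r)}$. The filter $\psi$ trades this amplification for an attenuation of $e^{-\Omega(r^2)}$ on an arc of length about $1/r$, and (3) reads only that arc. This is why $r\approx\sqrt L$ is enough.

## 3 Analysis of the algorithm

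### 3.1 A Technical Lemma on the Filters

**Lemma 2.** There are $\rho\le1$, $\beta\in(0,7\lambda]$ and a continuous curve $z(\vartheta)$, $|\vartheta|\le\pi$, with the following properties.

- (a) On $|z|\le e^{-2\mu}$, the function $\phi/\psi$ is analytic and $|\phi/\psi|\le e^{4\mu r}$.
- (b) On $|z|\le\rho$, both filters are analytic, $|\phi|<1$, $(1-|\phi|)^{-2}\le e^{2L}$ and $|\psi|(1-|\phi|)^{-2}\le7$.
- (c) $\phi(z(\vartheta))=e^{-\beta-i\vartheta}$, $|\psi(z(\vartheta))|\le e^{-15L}$ and $|z(\vartheta)|\le\rho e^{-\gamma/6}$.

*Proof.* **The case $\lambda\le1$.** Take $\beta=\lambda/2$ and $\rho=e^{-\beta/(2r)}$, and note that $\gamma=2\beta/r$. The function $\operatorname{Re}u$ is the Poisson integral of an arc. It lies in $(0,1)$, and it is at most $3a/\pi\le a$ for $|z|\le1/2$. There $|\phi/\psi|\le e^{240L/r}\le e^{4\mu r}$, which gives (a).

For $|z|\le\rho$ we have $|\phi|\le e^{-\beta/2}$, so $(1-|\phi|)^{-2}\le9/\beta^2\le e^{2L}$. If $\operatorname{Re}u\le1/2$, then $|\psi|\le1$ and $|\phi|\le e^{-1/2}$. Otherwise $|\psi|\le e^{-15L}$. In both cases (b) follows.

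For (c), let $h(\zeta)=1-u(e^{-\zeta/r})$ for $\operatorname{Re}\zeta>0$. From $u(z)=\frac a\pi+\frac2\pi\sum_{j\ge1}\frac{\sin ja}{j}z^j$ we obtain
$$h'(\zeta)=\frac{\sin a}{\pi r\,(\cosh(\zeta/r)-\cos a)} .$$
For $|\zeta|\le4$ we have $|\cosh(\zeta/r)-1|\le0.13a^2$ and $1-\cos a\ge0.45a^2$. So $h$ extends analytically to this disc, with $|h'|\le1/(ra)=1/8$. It is real on the real axis. It is imaginary on the imaginary axis, because $\operatorname{Re}u=1$ on the arc. Thus $h(0)=0$ and $|\operatorname{Re}h(\zeta)|\le|\operatorname{Re}\zeta|/8$.

The map $\zeta\mapsto\beta+i\vartheta-h(\zeta)$ is a contraction of the disc into itself. Its fixed point $\zeta$ depends continuously on $\vartheta$ and satisfies $\operatorname{Re}\zeta\ge8\beta/9$. At $z(\vartheta)=e^{-\zeta/r}$ we get
$$\phi=e^{-\beta-i\vartheta},\qquad 1-\operatorname{Re}u=\beta-\operatorname{Re}\zeta\le\tfrac12,\qquad |z|\le\rho e^{-\beta/(3r)} .$$
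This is (c).

**The case $\lambda>1$.** Take $\rho=1$. Part (b) holds since $|\phi|\le1/2$ and $|\psi|\le1$. For $|z|\le e^{-2\mu}\le z_0/2$, we have $|B(z)|\ge B(z_0/2)=z_0/(2-z_0^2)\ge z_0^3$. Hence $|\phi/\psi|\le e^{12k\gamma}\le e^{12L/r}$, which gives (a).

The map $B$ is an involution. Put $z=B(b)$ with $|b|\le b_0:=e^{-4\lambda}$. Since $\sinh\gamma\le\gamma e^{\lambda/8}$,
$$\Big|\frac z{z_0}-1\Big|=\frac{2|b|\sinh\gamma}{|1-z_0b|}\le\frac{\gamma}{20\lambda}\le\min\Big\{\frac\gamma{20},\frac1{20r}\Big\}.$$
So $|z|\le e^{-\gamma/6}$ and $|(z/z_0)^r-1|<1/10$. Also $|\psi(z)|\le e^{-16L}$.

Now $\phi(z)=\frac12z_0^rb\,(z/z_0)^r$. By Rouché's theorem, each value $w$ of modulus $e^{-\beta}:=z_0^rb_0/4$ is taken at exactly one point $|b|<b_0$, which depends continuously on $w$. Finally $\beta=\log4+r\gamma+4\lambda\le7\lambda$. ∎

### 3.2 Second Moment of the Error

**Proposition 1.** The estimator (3) satisfies $\mathbb E\|\widehat F-f(A)X\|_F^2\le e^{-6L}\|X\|_F^2$.

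*Proof.* Assume $\|X\|_F=1$. For a random series $Y(z)=\sum_sY_sz^s$, put $\|Y\|_\rho^2=\sum_s\rho^{2s}\,\mathbb E\|Y_s\|_F^2$. By Parseval's identity, multiplying by a deterministic analytic function increases this norm by at most the supremum of that function on $|z|=\rho$. Define
$$\mathcal R=\big((1+\phi^2)I-2\phi A\big)^{-1},\qquad \mathcal E=\sum_{d\ge0}\tau_d\sum_{s<J}z^sD_{s,d}AV_s,\qquad \widetilde V=\mathcal R\,(X-2\psi\mathcal E).$$
Since $\sum_dD_{s,d}=I$, equation (2) says that $V\equiv\widetilde V \pmod{z^J}$. The factorization $1-2w\cos t+w^2=(1-we^{it})(1-we^{-it})$ gives $\|\mathcal R\|\le(1-|\phi|)^{-2}$.

**Stability.** We have $\tau_d=0$ for $d<r$. For $d\ge r$, Cauchy's estimate and Lemma 2(a) give $|\tau_d|\le2e^{4\mu r+2\mu d}\le2e^{6\mu d}$ on the unit disc. The matrix $D_{s,d}$ is independent of $V_s$, and each of its diagonal entries is nonzero with probability at most $\delta^d$. Therefore
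$$\|\mathcal E\|_\rho\le\sum_{d\ge r}2e^{6\mu d}e^{-7\mu d}\,\|V\|_\rho\le\|V\|_\rho/100 .$$
The norm $\|V\|_\rho$ is finite because $V$ takes finitely many values. By Lemma 2(b),
$$\|V\|_\rho\le\|\widetilde V\|_\rho\le e^{2L}+14\|\mathcal E\|_\rho .$$
It follows that $\|\widetilde V\|_\rho\le2e^{2L}$ and $2\|\mathcal E\|_\rho\le e^{2L}$.

**Error on the curve.** If $Y=O(z^{s_0})$ and $|z|\le\rho e^{-\gamma/6}$, the Cauchy–Schwarz inequality gives
$$\mathbb E\|Y(z)\|_F^2\le\frac{e^{-\gamma s_0/3}}{1-e^{-\gamma/3}}\|Y\|_\rho^2\le e^{L-\gamma s_0/3}\|Y\|_\rho^2 .$$
The last step uses $r\le8L$, which implies $(1-e^{-\gamma/3})^{-1}\le1+3/\gamma\le25k\le e^L$.

Write $V-\mathcal RX=-2\psi\mathcal R\mathcal E-(\widetilde V-V)$. Apply the bound to $\mathcal E$ with $s_0=0$ and to $\widetilde V-V$ with $s_0=J$. At $z=z(\vartheta)$, Lemma 2(b,c) yields
$$\big(\mathbb E\|V(z)-\mathcal R(z)X\|_F^2\big)^{1/2}\le e^{L/2}\big(e^{-15L}e^{4L}+2e^{-13L}e^{2L}\big)\le e^{-10L}.$$

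**Readout.** We have $\mathcal R(z(\vartheta))=\sum_je^{-j(\beta+i\vartheta)}U_j(A)$. So (3) returns exactly $f(A)X$ when $V$ is replaced by $\mathcal RX$. Since $\frac1{2\pi}\int|\hat f|\le e^{\beta k}\le e^{7L}$, Minkowski's inequality finishes the proof. ∎

### 3.3 Query Complexity

**Proposition 2.** The upper bound in (1) holds.

*Proof.* The estimator is $\epsilon$-accurate by Proposition 1 and Markov's inequality. It makes $JR=O\big((rk+L/\mu)\,n/p\big)$ queries. Substituting $r=O(1+\sqrt{L/\mu})$ and $\mu=n\ell/p$ gives the three terms of (1). ∎

**Remark 2.** Let $X$ have Rademacher entries, and take $\epsilon=1/(100N)$. By Proposition 1, $\frac1n\operatorname{Tr}(X^\top\widehat F)$ is within $N^{-2}$, in root mean square, of Hutchinson's estimator computed from complete products. The cost is
$$O\Big(\big(kn+k\sqrt{n\log(kN)}+\log(kN)\big)/p\Big).$$
For triangles, apply the method to the adjacency matrix divided by $N$, with $\epsilon=1/(100N^2n)$. Rescaling and rounding then recover the integer matrix $A^3X$ with probability at least $1-N^{-5}$, using $O((n+\log N)/p)$ queries. At this fixed degree, stage-by-stage coding has the same order of cost. The gain from noise shaping appears as $k$ grows.

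## 4 Optimality of the estimator

### 4.1 Technical Lemmata

Let $W$ be an $N\times N$ GOE matrix. That is, $W$ is symmetric with independent centered Gaussian entries, of variance $1/N$ off the diagonal and $2/N$ on it. We use three standard facts [15, 16, 19].

- (G1) $\|W\|\to2$ in probability as $N\to\infty$.
- (G2) Let $v_1,v_2,\dots$ be orthonormal, with each $v_s$ determined by $Wv_1,\dots,Wv_{s-1}$. Given these products, the compression of $W$ to $\{v_1,\dots,v_{s-1}\}^\perp$ is a GOE matrix with the same entry variances.
- (G3) Let $G$ be a centered Gaussian vector with covariance $I/N$. Given the values of adaptively chosen linear functionals, $(I-\mathsf M)G$ is centered Gaussian with covariance $(I-\mathsf M)/N$, where $\mathsf M$ projects onto the span of the functionals.

The first lemma reduces an arbitrary algorithm to a finite system of matrices. In it, $\omega\subseteq[m]$ contains each element independently with probability $p$. It represents the set of queries answered by a typical row.

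**Lemma 3.** Suppose an algorithm with $m$ queries is $\epsilon$-accurate for $T_k$. Put $M=m+2n$. Let $P_t$ project $\mathbb R^M$ onto its first $n+t$ coordinates, and let $E_0$ consist of the first $n$ columns of $I_M$. Then there are $M\times M$ matrices $C_\omega$ and projections $0=P_{\omega,0}\preceq\dots\preceq P_{\omega,m}$ such that:

- (i) $P_{\omega,t}\preceq P_t$, the projection $P_{\omega,t}$ depends only on $\omega\cap[t]$, and $\operatorname{rank}(P_{\omega,t}-P_{\omega,t-1})\le1_{t\in\omega}$;
- (ii) $\mathbb E\,C_\omega^\top C_\omega\preceq I$;
- (iii) $(I-P_{\omega,t})C_\omega P_t=0$ for $0\le t\le m$, and $(I-P_{\omega,m})C_\omega=0$;
- (iv) with $H=\mathbb E\,C_\omega^\top$, the matrix $Z_0=(H^k-H^{k-2})E_0/\sqrt2$ satisfies $\|Z_0\|_F^2\ge(1-2\epsilon^2)n$.

*Proof.* Let $N\to\infty$ with all other parameters fixed. Here $o(1)$ denotes a term whose norm tends to zero in probability. Run the algorithm on a fixed $X$ with orthonormal columns and on $A=W/(2+\xi_N)$, where $\xi_N\to0$ so slowly that $\mathbb P[\|A\|\le1]\to1$. The coins and all masks are drawn first and treated as known.

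**A basis.** Apply Gram–Schmidt, in this order, to the columns of $X$, the queries $w_1,\dots,w_m$, the columns of $\widehat F$, and the columns of $WX,\dots,W^kX$. When a vector is dependent on its predecessors, insert a new orthonormal vector by a fixed rule. This gives $\widetilde V=[v_1,\dots,v_{M+kn}]$, in which each $v_s$ is determined by $Wv_1,\dots,Wv_{s-1}$.

By (G2), the run can be generated from independent vectors $g_s\sim\mathcal N(0,I/N)$ through
$$Wv_s=g_s-\sum_{j\le s}(v_j^\top g_s)v_j+\sqrt2\,(v_s^\top g_s)v_s+\sum_{j<s}(v_s^\top g_j)v_j .\tag{4}$$
Let $\widetilde G=[g_1,\dots,g_{M+kn}]$, and let $V$ and $G$ be the first $M$ columns of $\widetilde V$ and $\widetilde G$. For $j\le s$, the vector $v_j$ is independent of $g_s$, so $v_j^\top g_s=o(1)$. Hence $\widetilde V^\top\widetilde G$ is strictly lower triangular up to $o(1)$, and
$$W\widetilde V=\widetilde G+\widetilde V\widetilde G^\top\widetilde V+o(1),\qquad \widetilde G^\top\widetilde G=I+o(1),\qquad\widetilde G^\top X=o(1).\tag{5}$$

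Let $D_\omega$ project onto the rows $i$ with $\{t:i\in\mathcal T_t\}=\omega$, and let $\pi_\omega=p^{|\omega|}q^{m-|\omega|}$. Define $C_\omega=G^\top D_\omega V/\pi_\omega$, so that $H=V^\top G$. Let $P_{\omega,t}$ project onto $\operatorname{span}\{V^\top w_s:s\in\omega,\ s\le t\}$. Then (i) holds.

The law of large numbers gives $G^\top D_\omega G=\pi_\omega I+o(1)$. Thus $\pi_\omega C_\omega^\top C_\omega\preceq(1+o(1))V^\top D_\omega V$. Summing over $\omega$ gives (ii) up to $o(1)$.

**Property (iii).** Regard $G$ as a vector in $\mathbb R^{N\times M}$. At step $t$, reveal the *row functionals* $e_i^\top GV^\top w_t$ for $i\in\mathcal T_t$, together with $v_j^\top g_s$ for $j,s\le n+t$. By (4), these determine the answer to query $t$. So the functionals of step $t$ and the vectors $v_1,\dots,v_{n+t}$ are determined by the earlier steps. All of $V$ is determined after step $m$.

Let $\mathsf M_t$ project onto the span of all functionals up to step $t$, and let $\mathsf R_t$ project onto the span of the row functionals among them. Set $\mathsf M_0=\mathsf R_0=0$. Then $\mathsf R_tG=\sum_\omega D_\omega GP_{\omega,t}$, and $\mathsf M_t-\mathsf R_t$ is a projection of rank at most $M^2$. The matrices $\Xi_t=(\mathsf M_t-\mathsf R_t)G$ satisfy
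$$\Xi_t=(I-\mathsf R_t)\Xi_{t-1}+(\mathsf M_t-\mathsf R_t)(I-\mathsf M_{t-1})G .$$
By (G3), the last term has mean square at most $M^2/N$. So $\Xi_t=o(1)$. For a unit vector $v$ known after step $t$, it follows that
$$v^\top D_\omega G(I-P_{\omega,t})=v^\top D_\omega\big[(I-\mathsf M_t)G+\Xi_t\big]=o(1),$$
because the first part has mean square at most $M/N$ by (G3). Taking $v=v_j$ gives (iii) up to $o(1)$.

**Property (iv).** Put $X_j=U_j(W/2)X$ and $X_{-1}=0$, so that $X_{j+1}=WX_j-X_{j-1}$. For $j\le k$, the columns of $X_j$ lie in the range of $\widetilde V$. We claim that for $j<k$,
$$\widetilde V\widetilde G^\top X_j=X_{j-1}+o(1),\qquad X_{j+1}=\widetilde G\widetilde V^\top X_j+o(1).$$
By (5), the first relation holds for $j=0$, the first implies the second, and the second implies the first for $j+1$. This proves the claim.

The second relation and (5) give $X_i^\top X_j=1_{i=j}I+o(1)$. By triangularity, they also give $V^\top X_j=H^jE_0+o(1)$.

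Now $\sqrt2\,T_k(A)X=(X_k-X_{k-2})/\sqrt2+o(1)$ has squared Frobenius norm $n+o(1)$. When the algorithm succeeds, this matrix is within $\epsilon\sqrt{2n}$ of $\sqrt2\widehat F$, whose columns lie in the range of $V$. Pythagoras' theorem then gives (iv) up to $o(1)$.

**The limit.** Success has probability at least $2/3-o(1)$. So we can choose one successful run for each large $N$ in such a way that all the error terms tend to zero. The finitely many matrices $C_\omega$ and $P_{\omega,t}$ are then bounded, and they converge along a subsequence. The limits satisfy (i)–(iv), since the rank of a projection equals its trace. ∎

For $\eta>0$ and $S\succeq0$, put $\Psi(S)=\log\det(I+S/\eta)$. This function is monotone and concave. It satisfies $\Psi(S)\le\operatorname{Tr}(S)/\eta$ and $\Psi(Y^\top Y)=\Psi(YY^\top)$.

**Lemma 4.** Let $0\preceq S\preceq S'$, $\Sigma\succeq0$ and $0<c\le1$. Then $\Psi(S+\Sigma)\le\Psi(S)+\Psi(\Sigma)$, and
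$$\Psi(S+c\Sigma)-\Psi(S)\ge\Psi(S'+\Sigma)-\Psi(S')-\operatorname{rank}(\Sigma)\log(1/c).$$

*Proof.* The difference
$$\Psi(S+c\Sigma)-\Psi(S)=\log\det\big(I+c\,\Sigma^{1/2}(\eta I+S)^{-1}\Sigma^{1/2}\big)$$
is nonincreasing in $S$. Comparing with $S=0$ gives the first claim. For the second, replace $S$ by $S'$ and apply $1+cx\ge c(1+x)$ to each nonzero eigenvalue. ∎

### 4.2 The Lower Bound

**Proposition 3.** Every $\epsilon$-accurate algorithm for $T_k$ makes $\Omega\big(kn/p+k\sqrt{nL/(p\ell)}+L/\ell\big)$ queries.

*Proof.* Take the matrices of Lemma 3. From now on, expectations are over $\omega$. Put
$$Z_j=(H^\top)^jZ_0,\qquad Z=[Z_0,\dots,Z_{k-3}],\qquad Y=H^\top Z=[Z_1,\dots,Z_{k-2}],\qquad\Delta_\omega=C_\omega Z-Y .$$
The matrix $Y$ has $\nu=(k-2)n$ columns, and $\mathbb E\,\Delta_\omega=0$.

**Step 1: $Y$ is large and $\Delta_\omega$ is small.** By (ii) we have $\|H\|\le1$, and (iii) with $t=0$ gives $H^\top E_0=0$. Thus $E_0E_0^\top\preceq I-HH^\top$. By telescoping, the block row $[E_0,HE_0,H^2E_0,\dots]$ is a contraction. In particular, $\Gamma=(H^2-I)E_0/\sqrt2$ and $Z_0=H^{k-2}\Gamma$ are contractions.

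Since $\langle Z_{k-2},\Gamma\rangle=\|Z_0\|_F^2$, we get $\|Z_{k-2}\|_F^2\ge\|Z_0\|_F^4/n$. With (ii) and (iv), this gives
$$\mathbb E\|\Delta_\omega\|_F^2\le\|Z\|_F^2-\|Y\|_F^2=\|Z_0\|_F^2-\|Z_{k-2}\|_F^2\le2\epsilon^2n .\tag{6}$$
It also gives $kn/4\le\|Y\|_F^2\le\nu$.

For $1\le j\le k-2$,
$$\langle H^{k-j}E_0,Z_j\rangle=\langle H^kE_0,Z_0\rangle=\sqrt2\,\|Z_0\|_F^2+\langle H^{k-2}E_0,Z_0\rangle\ge n/3 .$$
Pairing $Y$ with the contraction $[H^{k-1}E_0,\dots,H^2E_0]$ therefore shows that the singular values of $Y$ sum to at least $\nu/3$. Those below $1/6$ contribute at most $\nu/6$. By Cauchy–Schwarz,
$$Y\text{ has at least }\nu/36\text{ singular values that are at least }1/6.\tag{7}$$

**Step 2: the first and third terms.** By (i) and (iii), $C_\omega Z$ has rank at most $|\omega|$. So (7) and the Eckart–Young theorem give $\|\Delta_\omega\|_F^2\ge(\nu/36-|\omega|)/36$. With (6), this yields $pm\ge\nu/36-72\epsilon^2n\ge kn/150$.

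Also $C_\emptyset=0$, so (6) gives $q^mkn/4\le2\epsilon^2n$. Hence $m\ge L/\ell$.

These two bounds imply the middle term when $L\le\mu$. By taking their geometric mean, they also imply it when $k$ is below any fixed constant. So assume that $L>\mu$ and that $k$ exceeds a large absolute constant.

**Step 3: blocks of queries.** Let $d=\lfloor\sqrt{nL/(p\ell)}\rfloor\ge1$. Then $pd^2\ell\le nL$ and $pd\le L$. Append fewer than $d$ idle queries so that $m=Kd$, and apply the above to the padded algorithm. It suffices to prove that $K=\Omega(k)$. We may assume $K\le k$, so that $pm\le kL$.

For $b\in[K]$, let $\mathcal F_{b-1}$ be generated by $\omega\cap[(b-1)d]$, and put
$$\Pi_b=P_{\omega,bd}-P_{\omega,(b-1)d},\qquad\bar\Pi_b=\mathbb E[\Pi_b\mid\mathcal F_{b-1}],\qquad\Theta_b=\sum_{b'\le b}\bar\Pi_{b'} .$$
Since $\sum_b\Pi_b\preceq I$,
$$\mathbb E\operatorname{Tr}\Theta_K^2\le2\sum_b\mathbb E\operatorname{Tr}\Big(\bar\Pi_b\sum_{b'\ge b}\Pi_{b'}\Big)\le2\,\mathbb E\operatorname{Tr}\Theta_K\le2pm\le 2kL .$$
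Let $\kappa=2\sqrt{kL}$, and let $\iota_b$ be the indicator of $\|\Theta_b\|\le\kappa$. It is $\mathcal F_{b-1}$-measurable and nonincreasing in $b$. Moreover,
$$\mathbb E\,\iota_K\ge\tfrac12,\qquad \sum_b\iota_b\bar\Pi_b\preceq\kappa I .\tag{8}$$

**Step 4: one block makes little progress.** Take $\eta=\epsilon^2k^{-1/4}$ in the definition of $\Psi$, and put
$$S_t=Y^\top(I-P_t)Y,\qquad S_{\omega,t}=Y^\top(I-P_{\omega,t})Y,\qquad S_t^+=Z^\top(I-P_t)Z .$$
The matrices $Z$ and $Y$ share all but $n$ of their columns. More precisely, $ZZ^\top\preceq YY^\top+Z_0Z_0^\top$. Lemma 4 therefore gives
$$\Psi(S_t^+)\le\Psi(S_t)+n\log(1+1/\eta)\le\Psi(S_t)+2nL .\tag{9}$$

By (iii), $(I-P_{\omega,t})C_\omega=(I-P_{\omega,t})C_\omega(I-P_t)$. With (ii), this gives $\mathbb E\,C_\omega^\top(I-P_{\omega,t})C_\omega\preceq I-P_t$. Split $I-P_{\omega,t}=(I-P_t)+(P_t-P_{\omega,t})$ and apply Jensen's inequality to the first part. We obtain
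$$S_t^+\succeq S_t+\mathbb E\big[(Y+\Delta_\omega)^\top(P_t-P_{\omega,t})(Y+\Delta_\omega)\big].\tag{10}$$

Let $t=bd$. The event that $\omega$ misses the whole block $(t-d,t]$ has probability $q^d$ and is independent of $\mathcal F_{b-1}$. On this event,
$$P_t-P_{\omega,t}=P_t-P_{\omega,t-d}\succeq\bar\Pi_b ,$$
because $P_t-P_{\omega,t-d}$ is $\mathcal F_{b-1}$-measurable and always dominates $\Pi_b$.

Restrict the expectation in (10) to this event and to $\iota_b=1$. Then use the inequality $(Y+\Delta)^\top\bar\Pi_b(Y+\Delta)\succeq\frac12Y^\top\bar\Pi_bY-\Delta^\top\bar\Pi_b\Delta$. The result is
$$S_t^++\Lambda_b\succeq S_t+\frac{q^d}2\,\mathbb E[\iota_bY^\top\Pi_bY],\qquad\Lambda_b:=\mathbb E[\iota_b\Delta_\omega^\top\bar\Pi_b\Delta_\omega].$$

Apply $\Psi$ to both sides. On the left, use subadditivity and (9). On the right, use concavity and then Lemma 4 with $S'=S_{\omega,t}$, $\Sigma=Y^\top\Pi_bY$ and $c=q^d/2$. Here $S'+\Sigma=S_{\omega,t-d}$, and
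$$\mathbb E\operatorname{rank}(\Sigma)\,\log(1/c)\le pd\,(d\ell+1)\le2nL .$$
We conclude that
$$\mathbb E\,\iota_b\big[\Psi(S_{\omega,t-d})-\Psi(S_{\omega,t})\big]\le4nL+\operatorname{Tr}(\Lambda_b)/\eta .\tag{11}$$

**Step 5: summing over the blocks.** The differences in (11) are nonnegative. So we may replace $\iota_b$ by $\iota_K$, and the sum over $b$ telescopes. Three estimates remain.

- By (7), $\Psi(S_{\omega,0})=\Psi(Y^\top Y)\ge\frac\nu{36}\log\frac1{36\eta}\ge\frac{\nu L}{144}$.
- By (iii), $(I-P_{\omega,m})Y=-(I-P_{\omega,m})\Delta_\omega$. So (6) gives $\mathbb E\,\Psi(S_{\omega,m})\le2\epsilon^2n/\eta$.
- By (6) and (8), $\sum_b\operatorname{Tr}\Lambda_b\le2\kappa\epsilon^2n$.

Together with $\mathbb E\,\iota_K\ge1/2$, these give
$$\frac{\nu L}{288}\le4KnL+2(\kappa+1)\,n\,k^{1/4}.$$
Dividing by $nL$ yields $(k-2)/288\le4K+6k^{3/4}$. For large $k$, this forces $K\ge k/2000$. ∎

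Propositions 2 and 3 together prove (1).

**Remark 3.** The proof of Lemma 3 treats all masks as known from the start. The overhead therefore persists even with perfect prediction of the stragglers.

## 5 Conclusion

We determined, up to absolute constants, the number of incomplete matrix–vector products needed to apply a bounded polynomial of a symmetric matrix to a block of probes. For one probe, fixed accuracy and $p\le1/2$, the worst-case slowdown at degree $k$ is $\Theta(\sqrt{\log k}/p)$. With $n$ probes, the factor beyond $1/p$ becomes $\Theta\big(1+\sqrt{(\log k)/n}\big)$.

The result concerns query complexity in exact arithmetic. We have not optimized the constants, run experiments, or studied the conditioning of the decoding in Lemma 1. The lower bound uses Gaussian matrices of unbounded dimension, and it applies to the vectors $f(A)X$. It remains open whether the same overhead is necessary for adjacency matrices of sparse graphs, or for estimators that reach $\operatorname{Tr}f(A)$ without forming these vectors.
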